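# Chaos at balanced learning rates in a spin glass model of generative adversarial networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient training in the spin glass model of generative adversarial networks (GANs) introduced by Baskerville, Keating, Mezzadri and Najnudel. We work in the regime where the adversarial term dominates the loss, which means large depth or large generator variance according to the version of the model. For small minibatch noise and learning rates close to an explicit balanced ratio, we prove that a positive fraction of the Lyapunov exponents are positive. Here time is sent to infinity before the number of parameters. We also compute the upper edge of the bulk of the exponents, which has a positive limit as the noise is removed. The required depth or variance, and the tolerance in the learning rates, depend on the noise. Without noise, and for networks of unequal size, we prove in the same regime that every critical point is unstable for every pair of learning rates.

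## 1 Introduction

[Bas+21] modelled a GAN by two interacting spherical spin glasses and computed the mean number of critical points with given losses and indices. They found a two-dimensional version of the banded structure that [Cho+15] had used, following [ABC13], to explain the success of gradient descent. They proposed that these bands attract GAN training too. For a single network the loss decreases along the gradient flow, so the flow must approach critical points. In a game there need be no decreasing quantity, and counting critical points leaves open what training does.

One expected alternative to convergence is chaos. It has been found numerically or by mean-field methods in games [SAF02, GF13, CG26], in random neural networks [SCS88, Cla26, WD26] and in disordered systems with non-reciprocal forces [FU26]. Non-reciprocally coupled spin glasses are studied in [Gar+24, AB26]. Rigorous mean-field limits such as [BDG06] concern bounded time intervals and initial conditions independent of the disorder. They do not control the Lyapunov exponents of a finite system, which has unlimited time to find a rare trap, and in which the expansion gained on one interval might be lost on the next. Positive exponents have been proved in the presence of small noise for the standard map [BXY17] and for Lorenz 96 [BBP22], in fixed dimension. We know of no corresponding theorem for a spin glass game.

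We prove two results, both in the regime where the coupling between the networks dominates the loss. The first concerns training with small minibatch noise and nearly *balanced* learning rates. For the covariance used in the calculations of [Bas+21], equal sizes and equal learning rates are balanced. We show that a number of Lyapunov exponents proportional to the dimension lie near an explicit positive value, independent of the noise. The second concerns noiseless training at arbitrary learning rates. We show that no critical point is stable, leaving aside a neighbourhood of one ratio of rates when the networks have equal size.

The first proof has three steps. At balanced rates, the volume contracted by one player is almost exactly restored by the other, so the stationary measure has small Fisher information. Integration by parts then determines the statistics of a stationary trajectory, through a random matrix limit that holds simultaneously along all trajectories. Finally, the noise prevents cancellation between successive time intervals, at a cost per direction that does not grow with the dimension.

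The limiting equations have appeared elsewhere. They have the form of Kraichnan's equations for the random coupling model, closed by a fluctuation–dissipation relation [Kra61, HR23], and of the infinite-temperature Schwinger–Dyson and ladder equations of the SYK model [MS16]. Our large-depth calculation parallels the large-$q$ solution in [MS16] and the Schrödinger argument of [SCS88]. The use of noise to prevent cancellation is in the spirit of [Śni02, BXY17]. Fisher information, on the projective bundle, is central to [BBP22].

Section 2 defines the dynamics and states the results. Section 3 treats the Hessians along a trajectory, and Section 4 the stationary measure. Section 5 computes the growth of the linearised flow on bounded intervals, and Section 6 passes to infinite time. Section 7 treats critical points. Sections 8 and 9 discuss implications and open questions.

## 2 Training dynamics for the interacting spin glass model

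The indices $a,b$ range over $\{D,G\}$. Fix $\kappa\in(0,1)$ and put $\kappa_D=\kappa$, $\kappa_G=1-\kappa$, $N_D=[\kappa N]$ and $N_G=N-N_D$. The weights $w_a$ are unit vectors in $\mathbb R^{N_a}$, and the losses are
$$L^{(D)}=\ell^{(D)}-\sigma\ell^{(G)},\qquad L^{(G)}=\sigma\ell^{(G)}.$$
Here $\ell^{(D)}$ and $\ell^{(G)}$ are independent centred Gaussian polynomials, and $\ell^{(D)}$ has covariance $(w_D\cdot w_D')^p$. Let $p,q\ge2$ and $r=p+q$. Two covariances for $\ell^{(G)}$ occur in [Bas+21], and we treat both:

- **Model S:** $(w_D\cdot w_D'+w_G\cdot w_G')^r$, which is their equation (19) and underlies their calculations.
- **Model P:** $(w_D\cdot w_D')^p(w_G\cdot w_G')^q$, which corresponds to their definition (3).

The *adversarial limit* means $r\to\infty$ with $\sigma>0$ fixed in model S, and $\sigma\to\infty$ with $p,q$ fixed in model P.

We rescale in a way that changes only the unit of time. Put $z=\varrho w$, a point of the product $\mathcal M$ of two spheres of radius $\varrho$, and let $H(z)=L^{(D)}(w)/(N\operatorname{Var}L^{(G)})^{1/2}$. Then
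$$\mathbb E H(z)H(z')=N^{-1}\xi(z_D\cdot z_D',z_G\cdot z_G'),\qquad \xi=\xi^0+\xi^1,$$
with the following choices. The last column defines two further constants.

| | $\varrho^2$ | $\xi^0(u,v)$ | $\xi^1(u,v)$ | $(p_D,p_G)$ |
|---|---|---|---|---|
| S | $r/2$ | $((u+v)/r)^r$ | $\sigma^{-2}2^{-r}(2u/r)^p$ | $(1,1)$ |
| P | $1$ | $u^pv^q$ | $\sigma^{-2}u^p$ | $(p,q)$ |

Subscripts on $\xi$ denote partial derivatives, evaluated at $(\varrho^2,\varrho^2)$ if no argument is shown. We write $\nabla$ for covariant derivatives on $\mathcal M$, $\partial$ for Euclidean derivatives, and $P_a$ for the projection onto $\mathbb R^{N_a}$. A pair $(x_D,x_G)$ is identified with the matrix $\sum_a x_aP_a$.

Since $\nabla_GL^{(G)}=-\nabla_GL^{(D)}$, training with learning rates $\eta_D,\eta_G>0$ follows the vector field
$$F=\Lambda\nabla H,\qquad \Lambda=(-\eta_D,\eta_G).$$
The coefficients of $\ell^{(G)}$ represent the generator's latent samples. We therefore model minibatch noise by a polynomial-valued Brownian motion $B$, independent of $H$, with covariance $t\,\xi^0/N$ at time $t$:
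$$dz_t=F(z_t)\,dt+\sqrt\epsilon\,\Lambda\nabla B(z_t,\circ\,dt).\tag{1}$$

Fix $H$ and $\epsilon>0$. Equation (1) generates a smooth stochastic flow $\Phi_t$. Its one-point motion is elliptic, so it has a unique stationary density $\pi$, which is smooth and positive. The multiplicative ergodic theorem [Car85] gives Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_{N-2}$. They depend on $H$, are attained almost surely from every initial point, and satisfy
$$\lambda_1+\dots+\lambda_k=\lim_{t\to\infty}\frac1t\mathbb E\log\|\wedge^kD\Phi_t(z_0)\|=\inf_{t>0}\frac1t\mathbb E\log\|\wedge^kD\Phi_t(z_0)\|,\qquad z_0\sim\pi.\tag{2}$$

We call the learning rates *balanced* if $\kappa_Dp_D\eta_D=\kappa_Gp_G\eta_G$.

**Theorem 2.1.** *Fix $\kappa$ and balanced rates $\eta^*$. In model S fix $\sigma$, and in model P fix $p,q$. There is $\lambda_*>0$ with the following property. For every $\delta>0$ there is $\epsilon_0>0$, and for every $\epsilon\in(0,\epsilon_0]$ there is $\theta_0>0$, such that for each $\theta\in(0,\theta_0]$,*
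$$\lim_{N\to\infty}\mathbb P\big(|\lambda_{\lceil\theta N\rceil}-\lambda_*|\le\delta\big)=1,$$
*provided that*

- *in model S, $r\ge r_0$ and $|\eta-\eta^*|\le(\log r)^{-3}$;*
- *in model P, $\sigma\ge\sigma_0$ and $|\eta-\eta^*|\le1/\sigma_0$.*

*The thresholds $r_0,\sigma_0$ depend on $\delta,\epsilon,\theta$ and the fixed data. In model S,*
$$\lambda_*=\sqrt{\tfrac12\big(\kappa_D\eta_D^{*2}+\kappa_G\eta_G^{*2}\big)}.$$
*In model P, $\lambda_*$ is the value of (13) at $\epsilon=0$.*

**Theorem 2.2.** *Let $\epsilon=0$ and $\kappa\ne1/2$. There is $c>0$ such that, sufficiently far into the adversarial limit, the following holds with probability tending to one as $N\to\infty$. For all $\eta_D,\eta_G>0$, the Jacobian of $F$ at every critical point of $H$ has at least $cN$ real positive eigenvalues. Consequently, the set of initial points from which training converges has volume zero.*

*For $\kappa=1/2$ the same holds for all $\eta_D/\eta_G$ outside any fixed neighbourhood of one exceptional value.*

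**Conventions.** We let $N\to\infty$ first and take the adversarial limit second. In Sections 4–6 the second limit includes $\eta\to\eta^*$ as in Theorem 2.1, with $\epsilon\in(0,1]$ fixed. The symbols $o_N$ and $O_N$ refer to the first limit alone, and $o(1)$ refers to the iterated limit. Constants $c,C$ depend only on the fixed data and on any indicated subscripts. We write $\operatorname{tr}=N^{-1}\operatorname{Tr}$, $\operatorname{tr}_aX=N_a^{-1}\operatorname{Tr}P_aX$ and $\|X\|_2^2=\operatorname{tr}X^TX$.

## 3 Hessians along a trajectory

Let $W=\partial^2H$ and $\mu_a=z_a\cdot\partial_aH/\varrho^2$. Then $\nabla^2H$ is the compression of $W-\mu$ to the tangent space. A stationary trajectory depends on the disorder in an unknown way, so we need estimates that hold at all points at once.

Given points $z_t\in\mathcal M$, define the positive semidefinite kernels
$$K_{ab}(t,s)=\xi_{ab}(z_{t,D}\cdot z_{s,D},\,z_{t,G}\cdot z_{s,G}).$$
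Choose vectors $h_{ab}(t)$ in Hilbert spaces $\mathcal H_{ab}$ with these Gram kernels. Let $\mathcal F=\mathcal F_D\oplus\mathcal F_G$ be the Fock space generated from unit vectors $e_a$ by the rule
$$\mathcal F_a=\mathbb Re_a\oplus\bigoplus_b\mathcal H_{ab}\otimes\mathcal F_b.$$
We use $P_a$ also for the projection onto $\mathcal F_a$. Define
$$P_a\mathsf c_tf=\sqrt{\kappa_a}\sum_bh_{ab}(t)\otimes P_bf,\qquad \mathsf W_t=\mathsf c_t+\mathsf c_t^*.$$
Then $\|\mathsf c_t\|\le C$ and $\mathsf c_t^*e_a=0$. For a pair $x$, the operator $\mathsf c_t^*x\,\mathsf c_s$ is the pair
$$(\mathsf c_t^*x\,\mathsf c_s)_a=\sum_b\kappa_bK_{ab}(t,s)x_b.\tag{3}$$

**Lemma 3.1.** *Let $L=C\sqrt{\log r}$ in model S and $L=C$ in model P. On an event of probability $1-o_N(1)$, the following hold uniformly over all points.*

*(a) The derivatives of $H$ of order at most four have operator norm $O_N(1)$, and $|H|,|\mu_a|,|\nabla H|,\|\nabla^2H\|\le L$. In model P, $|\mu_a-p_aH|\le C/\sigma$. In model S, $\mu_a-H$ and its gradient are bounded by $CL/\sqrt r$.*

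*(b) For each fixed monomial $Q$ in $P_D,P_G,W(z_1),\dots,W(z_n)$,*
$$\operatorname{tr}_aQ=\langle e_a,\mathsf Qe_a\rangle+o_N(1),$$
*where $\mathsf Q$ is the same monomial in the operators on $\mathcal F$.*

*(c) $|\partial\operatorname{tr}_aW|=o_N(1)$.*

*Proof.* The first assertion of (a) is the usual net bound on the injective norms of Gaussian tensors. Together with Euler's identity, it proves (a) in model P.

In model S, the contribution of $\ell^{(D)}$ is exponentially small in $r$. For unit vectors $v,v'\perp z$, the processes $H(z)$, $\partial H(z)v$ and $\partial^2H(z)(v,v')$ have variance at most $C/N$. Their canonical metrics are at most $r^CN^{-1/2}$ times the Euclidean metric. Dudley's bound and Gaussian concentration therefore bound them by $C\sqrt{\log r}$. By homogeneity, $\mu_D+\mu_G=2H$ up to the exponentially small term. Also
$$\mu_D-\mu_G=\frac2r\,(z_D,-z_G)\cdot\partial H,$$
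and $(z_D,-z_G)$ is orthogonal to $z$ and has length $\sqrt r$. This identity and its derivative give the rest of (a).

For (b), first fix the points. Compress the matrices to the orthogonal complement of the vectors $P_az_i$, which changes normalised traces by $O_N(1/N)$. The entries are then independent for different unordered pairs $\{i,j\}$, with covariance $(1+\delta_{ij})K_{ab}/N$. Wick's formula gives the sum over non-crossing pairings described by (3), with error $O_N(1/N)$; see [Shl96].

Now truncate the eigenvalues of each matrix at a constant exceeding the bound in (a). The normalised trace becomes an $O_N(1/N)$-Lipschitz function of standard Gaussian variables, and its mean changes by $o_N(1)$. A deviation of fixed size thus has probability at most $e^{-c'N^2}$. A net of fixed mesh in $\mathcal M^n$ has $e^{O_N(N)}$ points. A union bound and the bound on third derivatives prove (b).

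The same net argument proves (c), since $\partial_v\operatorname{tr}_aW(z)$ is a centred Gaussian of variance $O_N(N^{-2})$ for unit $v$. ∎

From now on $H$ is fixed in this event. Let $\bar W$ be $W$ with its eigenvalues truncated at a constant larger than $\|\mathsf W\|$. By (b),
$$\|\bar W\|\le C,\qquad \sup_z\|W-\bar W\|_2=o_N(1).\tag{4}$$

Put $\beta_a=\epsilon\kappa_a\eta_a^2\xi_a^0/(2\varrho^2)$. Along a continuous path $z_t$, let $U(t,s)$ be the propagator of
$$A_t=\Lambda\big(W(z_t)-\mu(z_t)\big)-\beta,$$
that is, $\partial_tU=A_tU$ and $U(s,s)=I$. Expanding $U$ in its Dyson series extends Lemma 3.1(b) to monomials containing $U$ and $U^T$, uniformly over all paths on a bounded interval.

**Lemma 3.2.** *The generator of (1) is $F\cdot\nabla+\frac{\epsilon}{2N}\sum_a\eta_a^2\xi_a^0\Delta_a$. Let $O_t$ be parallel transport along $z_t$, and let $J_t=O_t^{-1}D\Phi_t(z_0)$. Then*
$$dJ_t=\tilde A_tJ_t\,dt+\sqrt\epsilon\,\Lambda\,dY_t\,J_t,\qquad \tilde A_t=O_t^{-1}\Lambda\nabla^2H(z_t)O_t-\beta+O_N(1/N).\tag{5}$$
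*Given $z_0$, the symmetric matrix Brownian motion $Y$ is independent of the path $(z_t)$. For unit vectors $u,v$ and for $X\succeq0$,*
$$\operatorname{Var}\langle u,Y_1v\rangle\le C/N,\qquad c\operatorname{tr}(X)I\preceq\mathbb E[Y_1\Lambda X\Lambda Y_1]\preceq C\operatorname{tr}(X)I.\tag{6}$$
*On bounded intervals, the propagator of $\tilde A$ differs from $U$ by $o_N(1)$ in $\|\cdot\|_2$, in mean square. The same holds for $\mathbb E[D\Phi_t\mid(z_s)]$ and $U(t,0)$.*

Here maps on a tangent space are extended by zero to $\mathbb R^N$.

*Proof.* Write the noise as $\sum_jX_j\circ db_j$. The isometry fixing $z$ and acting as $-1$ on $T_z\mathcal M$ preserves the law of $B$. Hence $\nabla B(z)$ and $\nabla^2B(z)$ are uncorrelated, and $\sum_j\nabla_{X_j}X_j=0$. This gives the generator.

A tangent vector obeys the covariant equation $Dv=\nabla_vF\,dt+\sum_j\nabla_vX_j\circ db_j$. Differentiating $\sum_j\nabla_{X_j}X_j=0$ shows that its Itô correction is
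$$-\tfrac12\sum_j\operatorname{Riem}(v,X_j)X_j=-\big(\beta+O_N(1/N)\big)v;$$
compare [ELL99]. In the parallel frame, the integrated gradient noise and Hessian noise have deterministic brackets, linear in time, and zero cross bracket. By Lévy's theorem they are independent Brownian motions. The first determines $(z_t,O_t)$, and the second is $Y$.

The matrix $Y_1$ has independent entries of variance $(1+\delta_{ij})\xi^0_{ab}/N$, plus an independent pair of scalars of variance at most $C/N$. This gives the upper bounds in (6). Since $\xi^0_{ab}\ge c$, it contains an independent GOE summand of variance $c/N$, which gives the lower bound.

Finally, $d(O_tv)=-\varrho^{-2}\sum_az_{t,a}\langle P_aO_tv,\circ\,dz_t\rangle$. Itô's formula gives $\mathbb E\|O_t-O_0\|_{HS}^2=O_N(1)$. Thus $\mathbb E\|\tilde A_t-A_t\|_2^2=O_N(1/N)$, and Duhamel's formula compares the propagators. By independence, $\mathbb E[J_t\mid(z_s)]$ is the propagator of $\tilde A$. ∎

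Suppose that $J$ solves (5) with any deterministic coefficient $A'$ in place of $\tilde A$. Itô's formula, (6) and Gronwall's inequality give, for unit $v$,
$$\max\big\{\mathbb E|J_tv|^4,\ \mathbb E|J_t^{-T}v|^4,\ \|\mathbb EJ_tJ_t^T\|\big\}\le\exp\Big(C\int_0^t(1+\|A_u'\|)\,du\Big).\tag{7}$$

## 4 The stationary measure

Let $z_0\sim\pi$, and put $\iota^2=N^{-2}\int|\nabla\log\pi|^2\,d\pi$. Testing stationarity against $\log\pi$ gives
$$\frac{\epsilon}{2N}\sum_a\eta_a^2\xi_a^0\int|\nabla_a\log\pi|^2\,d\pi=-\int\operatorname{div}F\,d\pi.$$
By Lemma 3.1, $N^{-1}\operatorname{div}F=-\sum_a\kappa_a\Lambda_a\mu_a+o_N(1)$, and $\mu_a$ is close to $p_aH$. Balance says precisely that $\sum_a\kappa_a\Lambda_ap_a=0$. Hence, up to $o_N(1)$,
$$\epsilon\iota^2\le CL(\log r)^{-3}\quad\text{in model S},\qquad \epsilon\iota^2\le C\big(\sigma^{-1}+|\eta-\eta^*|\big)\quad\text{in model P}.$$
In both cases,
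$$L^2\iota=o(1).\tag{8}$$

**Lemma 4.1.** *Let $V$ be a random smooth vector field, independent of $z_0$. Suppose that $|V|\le V_*=O_N(1)$ and $\mathbb E\|\nabla V(z_0)\|_{HS}^2=O_N(N)$. Then*
$$\|N^{-1}\operatorname{div}V(z_0)\|_{L^2}\le V_*\iota+o_N(1).$$

*Proof.* Integrate the Bochner identity
$$(\operatorname{div}V)^2=\operatorname{Tr}\big((\nabla V)^2\big)+\operatorname{Ric}(V,V)+\operatorname{div}\big(V\operatorname{div}V-\nabla_VV\big)$$
against $\pi$, and average over $V$. The first two terms on the right contribute $O_N(N)$. Integrate the last term by parts. If $x$ is the norm to be bounded, Cauchy–Schwarz gives $x^2\le V_*\iota x+O_N(N^{-1/2})$. ∎

**Lemma 4.2.** *The following hold in $L^2$, uniformly for $s\le t$ in a bounded interval. Subscripts $s,t$ denote evaluation at $z_s,z_t$.*

*(a) $\mu_t=o(1)$.*

*(b) In model P, $z_{t,a}\cdot z_{s,a}=\operatorname{tr}_aU(t,s)+o(1)$.*

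*(c) In model S,*
$$\nabla_aH_s\cdot\nabla_aH_t=\operatorname{tr}_a\big[(W_s-\mu_s)P_a(W_t-\mu_t)U(t,s)\big]+o(1).$$

*Proof.* By stationarity we may take $s=0$. We apply Lemma 4.1 and (8) three times. In each case the hypothesis on $\nabla V$ follows from Lemma 3.1(a) and (7).

For (a), take $V=\nabla_aH$, for which $N^{-1}\operatorname{div}V=-\kappa_a\mu_a+o_N(1)$.

Let $\Pi_a(z)$ project onto the tangent space of the $a$-th sphere. For $g:\mathcal M\to\mathbb R^N$,
$$\nabla_a(\Pi_ag)=\Pi_a\,Dg\,\Pi_a-\varrho^{-2}(z_a\cdot g)\Pi_a.$$
For (b), take $V=\Pi_a\Phi_t$. Its divergence is $\operatorname{Tr}(\Pi_aD\Phi_t\Pi_a)-(N_a-1)z_{0,a}\cdot z_{t,a}$. Condition on the path and use Lemma 3.2.

For (c), take $g=\nabla_aH\circ\Phi_t$ and $V=(\nabla_a^2H)\Pi_ag$, so that $|V|\le L^2$. Then
$$\operatorname{div}V=\big(\nabla_a\Delta_aH+\operatorname{Ric}\nabla_aH\big)\cdot g+\operatorname{Tr}\big[\nabla_a^2H\;\nabla_a(\Pi_ag)\big].$$
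Lemma 3.1(c) gives $N^{-1}\nabla_a\Delta_aH=-\kappa_a\nabla_a\mu_a+o_N(1)$, and Lemma 3.1(a) replaces $\nabla_a\mu_a$ by $\nabla_aH$. After division by $N$, this replacement, the Ricci term and the term containing $z_a\cdot g$ each contribute at most $CL^2/\sqrt r$. Finally, $Dg=P_a(W_t-\mu_t)D\Phi_t$, up to a bounded matrix of bounded rank multiplying $D\Phi_t$. Condition on the path as before. ∎

## 5 Limiting growth of the linearised flow

The aim of this section is the following estimate.

**Proposition 5.1.** *There is $\lambda_*>0$, given as in Theorem 2.1, with the following property. For each $\delta\in(0,\lambda_*)$ there are $\epsilon_0>0$ and $C_\delta$ such that, for every $\epsilon\in(0,\epsilon_0]$:*

*(a) for every $t$, $\|U(t,0)\|_2^2\le C_\delta e^{2(\lambda_*+\delta)t}$ with probability $1-o(1)$;*

*(b) there are arbitrarily large $t$ for which $\|U(t,0)\|_2^2\ge e^{2(\lambda_*-\delta)t}$ with probability $1-o(1)$.*

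We pass to $\mathcal F$ by Lemma 3.1(b). There $\|\mathsf W_t\|\le C$, so Lemma 4.2(a) and Duhamel's formula allow us to drop $\mu$. We may also replace $\eta$ by $\eta^*$ and $\xi$ by $\xi^0$, and we omit these superscripts in this section. On a bounded interval the resulting errors are $o(1)$ in probability, also after integrating their absolute values in time.

Let $\mathsf U$ be the propagator of $\Lambda\mathsf W_t-\beta$. Define the pair $R(t,s)$ by $R(s,s)=1$ and
$$\partial_tR_a(t,s)=-\beta_aR_a(t,s)+\Lambda_a\int_s^t\sum_b\kappa_b\Lambda_bK_{ab}(t,u)R_b(t,u)R_a(u,s)\,du.\tag{9}$$
For $e$ in the span of $e_D,e_G$, the vector $f_t=\mathsf U(t,0)e$ satisfies
$$f_t=R(t,0)e+\int_0^tR(t,u)\Lambda\mathsf c_uf_u\,du.\tag{10}$$
Indeed, differentiating the solution of (10) and using (3) and (9) gives $\dot f_t=(\Lambda\mathsf c_t+\Lambda\mathsf c_t^*-\beta)f_t$. It follows that
$$\operatorname{tr}_aU(t,s)=R_a(t,s)+o(1).$$
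With $e=\sum_a\sqrt{\kappa_a}e_a$, we also have $\|U(t,0)\|_2^2=|f_t|^2+o(1)$.

### 5.1 Model S

Put $d(t,s)=|z_t-z_s|$. Up to $o(1)$, we have $\beta=0$ and all four kernels equal $K=(1-d^2/2r)^{r-2}$. Since $\sum_b\kappa_b\Lambda_b=0$, the solution of (9) is $R=1$. Then (3) and (10) give $\mathsf c_t^*\mathsf U(t,0)e_a=0$.

Let $\gamma^2=\sum_a\kappa_a\eta_a^2$. The kernel $\Psi(t,s)=\langle f_t,f_s\rangle$ solves
$$\Psi(t,s)=1+\gamma^2\int_0^t\!\!\int_0^sK\Psi.\tag{11}$$
It remains to find $K$. For $s=0$, the right side of Lemma 4.2(c) becomes
$$\langle P_a\mathsf c_0e_a,\mathsf c_t\mathsf U(t,0)e_a\rangle=\kappa_aK(t,0).$$
The same calculation applies for every $s$, so $F(z_t)\cdot F(z_s)=\gamma^2K(t,s)+o(1)$.

In $\mathbb R^N$ we have $z_t-z_s=\int_s^tF(z_u)\,du+Z_t-Z_s+O(r^{-1/2})$, where $Z$ is a martingale. Its covariance per unit time has trace $\epsilon\gamma^2+o(1)$ and norm at most $C/N$. Itô's formula and Doob's inequality give $|Z_t-Z_s|^2=\epsilon\gamma^2(t-s)+o(1)$, uniformly on bounded intervals.

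Measure time in units of $1/\gamma$, absorbing a factor $\gamma$ into $\epsilon$, and write $\Gamma(t,s)=\iint_{[s,t]^2}K$. We have shown that
$$|d-\sqrt\Gamma|\le\sqrt{\epsilon(t-s)}+o(1).$$
In particular $d$ is bounded, so $K\ge0$ and $K=e^{-d^2/2}+o(1)$. These statements hold uniformly on the interval, with probability $1-o(1)$.

Without the errors, the solution is $\Gamma=4\log\cosh((t-s)/\sqrt2)$. It gives the kernel $K_*=\operatorname{sech}^2((t-s)/\sqrt2)$. We claim that for every $\zeta\in(0,1/2)$ and all small $\epsilon$,
$$|K-K_*|\le\zeta$$
with probability $1-o(1)$, where the threshold for $\epsilon$ does not depend on the interval.

For $t-s\le\tau$, Gronwall's inequality gives $|K-K_*|\le C_\tau\sqrt\epsilon+o(1)$. For $t-s\ge1$, positivity of $K$ and subdivision into unit intervals give $\Gamma\ge c(t-s)$. For small $\epsilon$ it follows that $K\le e^{-c'(t-s)}+o(1)$. Choosing $\tau$ large and then $\epsilon$ small proves the claim.

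Now put
$$\psi_\pm(t,s)=e^{(t+s)\sqrt{1/2\pm\zeta}}\operatorname{sech}\big((t-s)/\sqrt2\big).$$
Differentiation gives $\partial_t\partial_s\psi_\pm=(K_*\pm\zeta)\psi_\pm$. On the axes, $\psi_+\ge1$ and $\psi_-\le2$. Therefore
$$\psi_+\ge1+\int_0^t\!\!\int_0^sK\psi_+,\qquad \psi_-\le3+\int_0^t\!\!\int_0^sK\psi_-.$$
Since $K\ge0$, iteration in (11) gives $\psi_-/3\le\Psi\le\psi_+$. Setting $s=t$ and restoring the unit of time proves Proposition 5.1 with $\lambda_*=\gamma/\sqrt2$.

### 5.2 Model P

Put $\alpha_a=\kappa_a\eta_a^2$. By Lemma 4.2(b), $K_{ab}=\xi_{ab}(R)+o(1)$. We have $\xi_{ab}(x)x_b=(p_b-\delta_{ab})\xi_a(x)$ and $\sum_b\kappa_b\Lambda_bp_b=0$, so (9) closes. Gronwall's inequality in the variable $t-s$ gives $R(t,s)=\phi(t-s)+o(1)$, where
$$\dot\phi_a(t)=-\beta_a\phi_a(t)-\int_0^t\Sigma_a(t-u)\phi_a(u)\,du,\qquad \Sigma_a=\alpha_a\xi_a(\phi),\qquad\phi_a(0)=1.\tag{12}$$

Extend $\phi$ evenly. Each $\phi_a(t-s)$ is a limit of Gram kernels of unit vectors. Hence $|\phi_a|\le1$, the solution exists for all time, and $\phi_a$ is positive definite. These properties pass to $\epsilon=0$, and $\phi$ depends continuously on $\epsilon\in[0,1]$, locally uniformly in time.

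For $\lambda>0$, write $\hat\phi_a(\omega)=\int_0^\infty e^{-(\lambda+i\omega)t}\phi_a(t)\,dt$, and use the same notation for other functions. Then
$$1/\hat\phi_a=\lambda+i\omega+\beta_a+\hat\Sigma_a,\qquad \operatorname{Re}\hat\Sigma_a\ge0.$$
The function $m_a=\alpha_a|\hat\phi_a|^2$ is therefore positive, bounded and integrable, and its logarithm is Lipschitz in $\omega$.

Let $\nu_{ab}$ be the spectral measure of the positive definite function $\xi_{ab}(\phi)$. Put $(\mathcal Vy)_a=\sum_b\nu_{ab}*y_b$. The operator $\mathcal K_\lambda=m^{1/2}\mathcal Vm^{1/2}$ on $L^2(\mathbb R)^2$ is self-adjoint and preserves positivity. Its norm is at most $C/\lambda^2$. Define
$$\lambda(\epsilon)=\inf\{\lambda>0:\|\mathcal K_\lambda\|\le1\},\qquad\lambda_*=\lambda(0).\tag{13}$$

**Lemma 5.2.** *For each $\lambda>0$, the norm $\|\mathcal K_\lambda\|$ is continuous in $\epsilon$. It is strictly less than one if $\lambda>\lambda(\epsilon)$. The integral $\int_0^\infty e^{-2\lambda t}|f_t|^2dt$, computed with the limiting kernels, is infinite if $\|\mathcal K_\lambda\|>1$. It is at most $C_\lambda/(1-\|\mathcal K_\lambda\|)$ if $\|\mathcal K_\lambda\|<1$.*

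*Proof.* Let $f_t^k$ be the component of $f_t$ with $k$ tensor factors, and put $y_a^k=|P_a\hat f^k|^2$. By (10), $y_a^0=m_a/\eta_a^2$ and $y^{k+1}=m\mathcal Vy^k$. By Plancherel's theorem, $\int e^{-2\lambda t}|f_t^k|^2dt$ is comparable, uniformly in $k$, to
$$M_k(\lambda)=\sum_a\int\big[m(\mathcal Vm)^k1\big]_a\,d\omega=\langle m^{1/2},\mathcal K_\lambda^km^{1/2}\rangle.$$
Functions dominated by multiples of $m^{1/2}$ are dense in $L^2(\mathbb R)^2$. Positivity and the spectral theorem thus give
$$\|\mathcal K_\lambda\|=\lim_kM_{2k}^{1/2k}=\sup_k(M_{2k}/M_0)^{1/2k}.$$
Summing over $k$ proves the assertions about the integral.

Next let $n_k=\|(\mathcal Vm)^k1\|_\infty$. This sequence is submultiplicative, and $M_k\le C_\lambda n_k$. The logarithm of each component of $m(\mathcal Vm)^k1$ is $C_\lambda(k+1)$-Lipschitz. Its supremum is therefore at most $C_\lambda(k+1)$ times its integral, and $n_{k+1}\le C_\lambda(k+1)M_k$. Hence also $\|\mathcal K_\lambda\|=\inf_kn_k^{1/k}$.

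As functions of $\epsilon$, $m$ is continuous in $L^1\cap L^\infty$ and $\nu_{ab}$ is weakly continuous. So each $M_k$ and each $n_k$ is continuous. The norm is both a supremum and an infimum of continuous functions, and is thus continuous.

Finally, (10) gives $|f_t^k|\le(Ct)^k/k!\le2^{-k}$ for $t\le ck$. For $\lambda'>\lambda$ it follows that
$$M_k(\lambda')\le C_\lambda\big(4^{-k}+e^{-2c(\lambda'-\lambda)k}M_k(\lambda)\big).$$
Thus $\|\mathcal K_\lambda\|\le1$ implies $\|\mathcal K_{\lambda'}\|<1$. ∎

**Lemma 5.3.** *We have $\lambda_*>0$.*

*Proof.* Take $\epsilon=0$, and suppose that $\|\mathcal K_\lambda\|\le1$ for every $\lambda>0$. The function $2\operatorname{Re}\hat\phi_a$ is the Fourier transform of $e^{-\lambda|t|}\phi_a$. Put
$$\psi_a=2m_a^{-1/2}\operatorname{Re}\hat\phi_a,\qquad I=\int_{\mathbb R}e^{-2\lambda|t|}\xi(\phi(t))\,dt.$$
Plancherel's theorem, Euler's identity and the formula for $1/\hat\phi_a$ give
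$$\frac1{2\pi}\langle\psi,\mathcal K_\lambda\psi\rangle=r(r-1)I,\qquad \frac1{2\pi}\|\psi\|^2=rI+2\lambda\sum_a\alpha_a^{-1}.$$
Hence $r(r-2)I\le2\lambda\sum_a\alpha_a^{-1}$.

Fix $a$, and let $\rho$ and $\varsigma$ be the spectral measures of $\phi_a$ and $\Sigma_a$. Then
$$\alpha_ap_aI=\iint\frac{4\lambda}{4\lambda^2+(\omega-\omega')^2}\,d\rho(\omega)\,d\varsigma(\omega').$$
Letting $\lambda\downarrow0$ shows that $\Theta(\omega)=\int(\omega-\omega')^{-2}d\varsigma(\omega')$ is $\rho$-integrable.

We now use the Aronszajn–Donoghue argument; see [SW86]. Wherever $\Theta(\omega)<\infty$, dominated convergence gives
$$1/\hat\phi_a(\omega)=ix+\lambda(1+\Theta(\omega))+o(\lambda)\qquad(\lambda\downarrow0)$$
for some real $x$. The Poisson integral $\operatorname{Re}\hat\phi_a$ has a positive lower limit at $\rho$-almost every $\omega$, which forces $x=0$ there. At these points
$$\rho(\{\omega\})=\lim_{\lambda\downarrow0}\lambda\hat\phi_a(\omega)=\frac1{1+\Theta(\omega)}.$$
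So $\rho$ consists of $n=\int(1+\Theta)\,d\rho<\infty$ atoms. Then $\hat\Sigma_a=1/\hat\phi_a-(\lambda+i\omega)$ is rational with $n-1$ poles, so $\varsigma$ has $n-1$ atoms. But $p_a\ge2$, so $\varsigma$ is a convolution with $\rho$ as a factor, and its support has at least $n$ points. This is a contradiction. ∎

For small $\epsilon$, Lemma 5.2 gives $\|\mathcal K_{\lambda_*+\delta}\|\le1-c_\delta$ and $\|\mathcal K_{\lambda_*-\delta/2}\|>1$. Since $\log|f_t|$ is $C$-Lipschitz, the first inequality gives Proposition 5.1(a), with a constant independent of $\epsilon$. The second gives Proposition 5.1(b).

## 6 The asymptotic Lyapunov exponents

Proposition 5.1 controls growth averaged over directions. The subspace arriving at the start of an interval could, however, be badly placed. The next lemma shows that the noise makes every small subspace expand.

**Lemma 6.1.** *Let $T\ge1$. Let $J$ solve (5) with a deterministic coefficient $A'$ satisfying $\int_s^t\|A_u'\|du\le C(1+t-s)$ on $[0,T]$. Let $U'$ be the propagator of $A'$. Then, for every matrix $E$ with $k$ orthonormal columns,*
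$$\frac1k\mathbb E\log\det(E^TJ_T^TJ_TE)\ge\log\big(c\,\epsilon\|U'(T,0)\|_2^2\big)-C_{T,\epsilon}\sqrt{k/N}.$$

*Proof.* Let $S_s=\mathbb E[(J_TJ_s^{-1})^TJ_TJ_s^{-1}]$. Itô's formula gives
$$S_s=U'(T,s)^TU'(T,s)+\epsilon\int_s^TU'(u,s)^T\,\mathbb E[Y_1\Lambda S_u\Lambda Y_1]\,U'(u,s)\,du.\tag{14}$$
For $u\le1$, both $U'(u,0)$ and its inverse have norm at most $C$. In particular $\operatorname{tr}S_u\ge c\|U'(T,0)\|_2^2$. Keeping only $u\le1$ in (14) and using (6), we obtain
$$S_0\succeq g_*I,\qquad g_*=c\,\epsilon\|U'(T,0)\|_2^2.$$

Let $\mathcal G=E^TJ_T^TJ_TE$, with eigenvalues $g_i$. Then $\mathbb E\mathcal G\succeq g_*I$. If $v_i$ are the columns of $E$, the entry $\mathcal G_{ij}$ is the terminal value of the martingale $\langle J_tv_i,S_tJ_tv_j\rangle$. By (6), its bracket grows at rate at most $C_TN^{-1}|J_tv_i|^2|J_tv_j|^2$. So (7) gives $\operatorname{Var}\mathcal G_{ij}\le C_T/N$. The Hoffman–Wielandt inequality now yields
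$$\frac1k\mathbb E\sum_i(g_*-g_i)_+^2\le\frac1k\mathbb E\|\mathcal G-\mathbb E\mathcal G\|_{HS}^2\le C_T\frac kN.$$
Also $\mathcal G^{-1}\preceq E^T(J_T^TJ_T)^{-1}E$, so (7) gives
$$\mathbb E\operatorname{Tr}\mathcal G^{-1}\le\sum_i\mathbb E|J_T^{-T}v_i|^2\le C_Tk.\tag{15}$$
Finally, $\log g\ge\log g_*-(g_*-g)_+/\sqrt{g_*g}$ for all $g>0$, and $g_*\ge\epsilon/C_T$. Sum over the eigenvalues and apply Cauchy–Schwarz. ∎

*Proof of Theorem 2.1.* Let $k/N\to\theta>0$, and write $\bar\lambda_k=(\lambda_1+\dots+\lambda_k)/k$. Condition on the path over $[0,T]$, so that the coefficient in (5) is deterministic.

We first remove the outlying eigenvalues of $W$, so that our constants are uniform in the adversarial limit. Let $\bar J$ solve (5) with $\bar W$ in place of $W$, and let $\bar U$ be the propagator of its coefficient. That coefficient has norm at most $C(1+|\mu_t|)$. By (4), (7) and Gronwall's inequality,
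$$\mathbb E\|J_T-\bar J_T\|_2^2=o_N(1).$$
Also $\|\bar U-U\|_2=o_N(1)$ in probability, by Lemma 3.2.

For the singular values of $J_TE$ and $\bar J_TE$, use the inequality $|\log x-\log y|\le|x-y|/\min(x,y)$. Hoffman–Wielandt, Cauchy–Schwarz and the first inequality in (15) show that replacing $J$ by $\bar J$ changes $k^{-1}\mathbb E\log\det\mathcal G$ by $o_N(1)$. This is uniform in $E$ and in the path.

*Lower bound.* Take $T$ as in Proposition 5.1(b). With probability $1-o(1)$, the path satisfies that bound and $\int_0^T|\mu_t|dt\le1$. For such paths, apply Lemma 6.1 to $\bar J$.

For every other path, (7), the first inequality in (15) and Jensen's inequality give the lower bound $-CT-C\int_0^T|\mu_t|dt$. By Lemma 4.2(a), these paths contribute $o(1)$.

Both bounds are uniform in $E$. Now follow one $k$-plane through consecutive intervals of length $T$. Its logarithmic volume gains add. At the start of each interval the base point has law $\pi$, and the future noise is independent of the point and the plane. By (2),
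$$\bar\lambda_k\ge\lambda_*-\delta-\frac{\log(C/\epsilon)+C_{T,\epsilon}\sqrt\theta}{2T}-o(1).$$
Choose $T$ large in terms of $\epsilon$, and then $\theta_0$ small. For all $\theta\le2\theta_0$ we obtain $\bar\lambda_k\ge\lambda_*-2\delta-o(1)$.

*Upper bound.* Let $T$ now be any integer. With probability $1-o(1)$, we have $\int_0^T|\mu_t|dt\le1$ and Proposition 5.1(a) holds between all pairs of integer times in $[0,T]$. After enlarging $C_\delta$, it then holds for $\bar U(t,s)$ at all times. Taking traces in (14), for $\bar J$, gives
$$\operatorname{tr}S_s\le\|\bar U(T,s)\|_2^2+C\epsilon\int_s^T\|\bar U(u,s)\|_2^2\operatorname{tr}S_u\,du.$$
By Gronwall's inequality,
$$\operatorname{tr}S_0\le C_\delta\exp\big(2(\lambda_*+\delta+C_\delta\epsilon)T\big).$$
On the remaining paths, $\log\operatorname{tr}S_0\le CT+C\int_0^T|\mu_t|dt$.

The arithmetic–geometric mean inequality gives $\|\wedge^kJ_T\|^{2/k}\le(N/k)\|J_T\|_2^2$. By (2) and the conditional Jensen inequality,
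$$\bar\lambda_k\le\lambda_*+\delta+C_\delta\epsilon+\frac{\log(C_\delta/\theta)}{2T}+o(1).$$
Take $\epsilon_0$ small in terms of $\delta$, and $T$ large in terms of $\theta$. Then $\bar\lambda_k\le\lambda_*+2\delta+o(1)$.

Since the exponents are ordered, $2\bar\lambda_{2k}-\bar\lambda_k\le\lambda_k\le\bar\lambda_k$. Thus $|\lambda_k-\lambda_*|\le6\delta+o(1)$ for $\theta\le\theta_0$. As $\delta$ was arbitrary, the theorem follows. ∎

## 7 Instability of the critical points

At a critical point, the Jacobian of $F$ is the compression of $\Lambda(W-\mu)$. A real number $\lambda$ is an eigenvalue exactly when the compression of the symmetric matrix
$$\mu+\lambda\Lambda^{-1}-W\tag{16}$$
is singular. For large $\lambda$ this compression has $N_G-1$ positive eigenvalues. It therefore suffices to find $\lambda>0$ at which the number of positive eigenvalues differs from $N_G-1$ by at least $cN$. Macroscopically many real eigenvalues are a known feature of related pseudo-Hermitian ensembles [FR21].

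Let $\mathsf W=\mathsf c+\mathsf c^*$ be the operator of Section 3 at a single point, in the adversarial limit. By (3), $\mathsf c^*x\,\mathsf c=\mathsf Sx$, where $\mathsf S_{ab}=\kappa_b$ in model S and $\mathsf S_{ab}=p_a(p_b-\delta_{ab})\kappa_b$ in model P.

For $x\in\mathbb R^2$ and $\tau>0$, put $g_a=\langle e_a,(x+i\tau-\mathsf W)^{-1}e_a\rangle$ and $v=-\operatorname{Im}g$. The Schur complement formula gives
$$1/g_a=x_a+i\tau-(\mathsf Sg)_a,\qquad v_a/|g_a|^2=\tau+(\mathsf Sv)_a.\tag{17}$$
Hence the two numbers $|g_a|^{-2}-\mathsf S_{aa}$ are positive, and their product is at least $\mathsf S_{DG}\mathsf S_{GD}$. In particular $g$ is bounded.

At $\tau=0$ the first equations in (17) describe two distinct irreducible conics, so they have finitely many solutions. The cluster set of $g$ at a real point is connected, and is therefore a single point. Thus $g$ extends continuously to $\tau=0$, where $g_a\ne0$ and $\mathsf S_{aa}|g_a|^2<1$.

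Let $\mathcal N(x)$ be the spectral mass of $x-\mathsf W$ on $(0,\infty)$, for the trace $\sum_a\kappa_a\langle e_a,\cdot\,e_a\rangle$. The spectral measure has no atoms, because $g$ is bounded. Differentiating the trace of $\log(x+i\tau-\mathsf W)$ and letting $\tau\downarrow0$ gives $\partial\mathcal N/\partial x_a=\kappa_av_a/\pi$.

**Lemma 7.1.** *Let $x^0=h(p_D,p_G)$ with $h\in\mathbb R$, and let $\alpha\in[0,1]$. Suppose that*
$$\mathcal N\big(x^0+\lambda(-\alpha,1-\alpha)\big)=\kappa_G\qquad\text{for all }\lambda>0.$$
*Then $h=0$, $\kappa=1/2$ and $\alpha v_D(0)=(1-\alpha)v_G(0)$, with both $v_a(0)$ positive.*

*Proof.* By continuity, $\mathcal N(x^0)\in(0,1)$. We first show that $v(x^0)\ne0$. In model S this holds because $\mathsf W$ has the semicircle law.

In model P, suppose that $g(x^0)$ is real. By (17), the number $1/(p_ag_a)-\kappa_ag_a$ does not depend on $a$. It has the sign of $g_a$, since $p_a\kappa_ag_a^2\le\mathsf S_{aa}g_a^2<1$. So $g_D$ and $g_G$ have the same sign. If they are positive, then, as in [Leh99],
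$$x^0-\mathsf W=(g^{-1/2}-g^{1/2}\mathsf c)^*(g^{-1/2}-g^{1/2}\mathsf c)\succeq0,$$
and $\mathcal N(x^0)=1$. If they are negative, then $\mathcal N(x^0)=0$ in the same way. Both cases are impossible.

By (17) and continuity, both $v_a$ are therefore positive on an initial segment of the ray. Constancy of $\mathcal N$ gives $\kappa_D\alpha v_D=\kappa_G(1-\alpha)v_G$ there. So $v_D/v_G$ is constant, and by (17) each $|g_a|$ is constant.

With $u=\operatorname{Re}g$, the real part of (17) reads
$$x=\big(\operatorname{diag}(|g_a|^{-2})+\mathsf S\big)u.$$
This constant matrix has positive determinant, by the product bound following (17). Thus $u$ is a non-constant affine function of $\lambda$.

The polynomials $v_a^2=|g_a|^2-u_a^2$ are proportional, so they have the same two roots. It follows that $u_D/|g_D|=\pm u_G/|g_G|$. Hence $u$, and with it $x$, moves on a line through the origin. So $x^0$ is a multiple of both $(-\alpha,1-\alpha)$ and $(p_D,p_G)$, and must vanish. Finally $\kappa_G=\mathcal N(0)=1/2$, by symmetry of the law of $\mathsf W$. ∎

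*Proof of Theorem 2.2.* Put $\alpha=\eta_G/(\eta_D+\eta_G)$, so that $\Lambda^{-1}$ is a positive multiple of $(-\alpha,1-\alpha)$. If $\kappa=1/2$, remove from $[0,1]$ an open neighbourhood of the single value allowed by Lemma 7.1.

By Lemma 3.1(a), $\mu=H(p_D,p_G)+o(1)$ uniformly on $\mathcal M$. If $|H|$ exceeds a large constant, then (4) shows that all but $o_N(N)$ eigenvalues of (16) have the same sign for small $\lambda>0$. This gives the required discrepancy.

The remaining pairs $(H,\alpha)$ lie in a compact set. By Lemma 7.1 and continuity, there are $c>0$ and finitely many positive values of $\lambda$ such that each pair has
$$\big|\mathcal N\big(H(p_D,p_G)+\lambda(-\alpha,1-\alpha)\big)-\kappa_G\big|\ge2c$$
for at least one of them. The limiting spectral measures have no atoms, so Lemma 3.1(b) transfers this discrepancy to (16), uniformly on $\mathcal M$. This gives $cN$ real positive eigenvalues.

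For a $C^1$ diffeomorphism, the set of points converging to a fixed point with an eigenvalue of modulus greater than one has volume zero [Lee+19, Theorem 2]. Apply this to the time-one map of $F$. ∎

## 8 Implications

**Low-loss bands.** Lemmas 3.1(a) and 4.2(a) give $\int H^2d\pi=o(1)$. In the regime of Theorem 2.1, the time-averaged losses therefore stay at the level of a random initialisation, on the scale of the bands in [Bas+21]. This holds even if training starts inside a band. In model S, Section 5.1 also gives $|\nabla_aH|^2=\kappa_a+o(1)$, which is the value at a random point. Flat learning curves thus coexist with persistent, chaotic motion of the weights. Theorem 2.2 shows that, for networks of unequal size, no separation of time scales restores convergence of the noiseless flow.

**Sensitivity to perturbations.** For deep networks in model S with $\kappa=1/2$ and $\eta_D=\eta_G=1$, we have $\lambda_*=1/\sqrt2$. Two runs using the same minibatches separate, to linear order, at about this rate in a positive fraction of all directions. The entropy of the random flow equals the sum of its positive exponents [LY88], so it is at least of order $N$. The rate does not vanish with $\epsilon$, so it comes from the adversarial drift.

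## 9 Conclusions and outlook

When the adversarial term dominates, the critical points of the spin glass GAN are unstable, apart from the exceptional case left open in Theorem 2.2. At nearly balanced learning rates, weakly noisy training is chaotic at large finite $N$ and infinite time, and the upper edge of the bulk of the Lyapunov spectrum can be computed.

We have not proved chaos far from balance, or at zero noise. The range of parameters in Theorem 2.1 depends on $\epsilon$, because (8) does. Our upper bound also does not exclude $o(N)$ exponents above $\lambda_*$. It would be interesting to determine whether weakly coupled networks have a convergent phase, and where the transition to chaos occurs.
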